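# Coverage of Metamodel-Assisted Bootstrap Intervals at Every Simulation Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulation driven by estimated input distributions carries both input and simulation error. Xie, Nelson and Barton proposed an interval that combines the two by passing bootstrap resamples through a stochastic kriging metamodel. They proved it consistent when the simulation experiment is fixed and the amount $m$ of real-world data grows, a limit in which the input error disappears. Under the same Gaussian process model, we prove validity at every simulation budget. For continuous inputs with enough moments and designs centered at the estimated input moments, the coverage with $B$ resamples is within $C\log(\min\{B,m\})/\sqrt m$ of its ideal value. The constant does not depend on the budget, the number or pattern of the design points, or the correlation function. For fixed $B$ this rate is optimal. Uniform consistency extends to the data-driven ellipsoid design and, for the usual correlation functions, to discrete inputs. For other correlation functions a Bernoulli input can drive the coverage to zero, and a small perturbation of the moments restores the bound.

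## 1. Introduction

The input distributions of a stochastic simulation are usually fitted to a finite real-world sample, and the simulation is run a finite number of times. An interval for the system's mean performance should reflect both limitations, whatever their relative size.

Xie, Nelson and Barton (2020), abbreviated XNB below, proposed such an interval, $\mathrm{CI}_+$. They model the response surface as a stationary Gaussian process (GP) $M$, bootstrap the input moments, and draw one value from the kriging distribution at each of $B$ resamples. With $x_c$ the true moments, their main theorem gives

$$\lim_{m\to\infty}\lim_{B\to\infty}\Pr\{M(x_c)\in \mathrm{CI}_+\}=1-\alpha. \tag{1}$$

The design points and replication counts are fixed in (1). The bootstrap distribution therefore collapses to $x_c$ while the metamodel error stays constant, and the same limit would hold with no resampling at all. The theorem does not address budgets at which input error matters. Nor does it cover the design that XNB recommend, which moves and shrinks with the data.

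This paper replaces (1) by a finite-sample bound that is uniform over budgets and over stationary GPs with continuous paths. The surface need not be differentiable, and the estimation error need not be asymptotically normal. We also treat the recommended design, discrete inputs, and fully Bayesian metamodels with sequential designs. A further bound, valid for arbitrary designs, contains (1).

Section 2 reviews related work. Sections 3 and 4 set out the problem and the method, and Section 5 states the results. Section 6 gives three examples that mark their limits, and Section 7 concludes. The Appendix contains the proofs.

## 2. Background

One approach to input uncertainty simulates directly at resampled inputs. Its cost has been reduced by subsampling (Lam and Qian 2022), shrinkage (Song, Lam and Barton 2024) and the cheap bootstrap (Lam 2022). He, Lam and Yan (2026) obtain higher-order accuracy for a studentized cheap bootstrap. These results concern other procedures and a fixed response, and they rest on asymptotic normality of the plug-in estimate. They neither imply nor follow from ours.

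A second approach uses a metamodel. Barton, Nelson and Xie (2014) justify metamodel-assisted bootstrapping when the metamodel is smooth and its error is negligible. XNB treat the opposite extreme, and the later version of their result (Xie, Barton, Nelson and Wang 2023, Theorem 3.1) is again the iterated limit (1). These are the closest results to ours. Xie, Nelson and Barton (2014) give a Bayesian counterpart in which $x_c$ is random.

A third line of work studies kriging with location errors (Cressie and Kornak 2003). Cervone and Pillai (2015, Proposition 3.3) obtain exact intervals when the distribution of the location error is known. Exact predictive coverage under group invariance is also classical (Severini, Mukerjee and Ghosh 2002), and our recentering argument is an instance of that idea. The difficulty here is that the error distribution is replaced by the bootstrap distribution. The latter is discrete, so for continuous inputs the two are at total variation distance one.

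## 3. Problem Description

A useful example is the queueing network of XNB, which has five gamma inputs and three Bernoulli routing inputs.

In general there are $L$ independent inputs, and input $\ell$ is specified by the mean of $V_\ell=(Z_\ell,Z_\ell^2,\dots,Z_\ell^{h_\ell})$. Stacking these means gives the fixed, unknown vector $x_c\in\mathbb R^d$. The data $\mathbf Z$ consist of $m_\ell$ i.i.d. observations of each input. Let $X$ be the vector of sample moments, and let $m=\min_\ell m_\ell\ge2$.

Replication $j$ at moments $x$ returns $M(x)+\epsilon_j(x)$. The goal is an interval for $M(x_c)$. As in XNB, the surface is treated as random. Our coverage probabilities average over $M$, the data, the simulation and the resampling.

We write $d_{TV}(P,Q)=\sup_E|P(E)-Q(E)|$, $a\wedge b=\min\{a,b\}$, and $\mathcal L$ for the law of a random element.

## 4. Metamodel-Assisted Bootstrapping Framework

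### 4.1 Bootstrap Resampling and Experiment Design

Resampling each input's data with replacement gives a bootstrap moment vector $\widehat X$. The design $\mathcal D=\{(x_i,n_i):i\le k\}$ assigns $n_i$ replications to $x_i$ and has budget $N=\sum n_i$. It may depend on the data and on auxiliary random numbers.

Define the *pattern* of the design, and its dependence on $X$, by

$$\mathcal A=\{(x_i-X,\,n_i):i\le k\},\qquad \lambda=d_{TV}\big(\mathcal L(X,\mathcal A),\ \mathcal L(X)\otimes\mathcal L(\mathcal A)\big).$$

Any pattern chosen in advance and then centered at $X$ has $\lambda=0$.

The *ellipsoid design* of Barton, Nelson and Xie (2014), recommended by XNB, starts from $B_0$ pilot resamples. Their mean and covariance give the center and shape of an ellipsoid, which is scaled to contain a fraction $q_0$ of them. The ellipsoid is accepted if it contains enough of $B_1$ further resamples. Otherwise these join the pilot and the step repeats. Finally, $k$ space-filling points are placed in the ellipsoid. We hold $B_0$, $B_1$, $q_0$ and the acceptance threshold fixed, and allow any $k$ and $N$.

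### 4.2 Stochastic Kriging Metamodel

Let $M$ have unknown constant mean, variance $\tau^2$ and correlation function $r$. Put $\gamma(x)=2\tau^2(1-r(x))$. Let $\bar Y_i$ be the average output at $x_i$, with noise variance $s_i^2=\sigma_\epsilon^2(x_i)/n_i$. Stochastic kriging (Ankenman, Nelson and Staum 2010) uses

$$\sigma_p^2(x)=\min_{\sum w_i=1}\Big\{\operatorname{Var}\Big[M(x)-\sum_i w_iM(x_i)\Big]+\sum_i w_i^2s_i^2\Big\},\qquad m_p(x)=\sum_i w_i\bar Y_i, \tag{2}$$

where $m_p$ takes the minimizing weights.

A *contrast* is a linear combination of the $\bar Y_i$ whose coefficients sum to zero. Given the data and the design, $M(x)-m_p(x)$ is $\mathrm N(0,\sigma_p^2(x))$ and is independent of all contrasts. It follows that covering $M(x_c)$ has the same probability as covering a fresh draw from $\mathrm N(m_p(x_c),\sigma_p^2(x_c))$, which is the formulation in XNB.

## 5. Confidence Interval and Coverage Bounds

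**Assumptions:**

1. For each $\ell$, $\mathrm E|Z_\ell|^{2h_\ell}<\infty$ and $\Lambda_\ell=\operatorname{Cov}(V_\ell)$ is nonsingular.
2. $M$ is a stationary GP on $\mathbb R^d$ with continuous paths, and the errors are independent $\mathrm N(0,\sigma_\epsilon^2(x))$ with $\sigma_\epsilon>0$. The quantities $\tau^2,r,\sigma_\epsilon$ are known. The pair $(\mathbf Z,\mathcal D)$, the process $M$, the standardized errors and the random numbers in Step 2 below are mutually independent.
3. The function $\log\sigma_\epsilon$ is Lipschitz with constant $\kappa$.
4. Each input satisfies Cramér's condition, $\limsup_{|t|\to\infty}|\mathrm E e^{\mathrm it^\top V_\ell}|<1$.

Assumption 1 asks for half as many moments as XNB do, and Assumption 2 is their model. Assumptions 3 and 4 are additional.

Assumption 4 holds whenever $Z_\ell$ has a density. Indeed, a sum of $h_\ell$ copies of $V_\ell$ then has a density, because the Jacobian of the power-sum map is a multiple of a Vandermonde determinant.

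If Assumption 3 holds only on a ball around $x_c$, extend $\log\sigma_\epsilon$ from that ball. The bounds below then increase by the probability that a design point lies outside it.

### 5.1 Procedure and Main Result

The procedure of XNB is as follows.

1. Choose $\mathcal D$, run the simulations, and compute $m_p$ and $\sigma_p$.
2. For $b=1,\dots,B$, draw a new resample $\widehat X^{(b)}$ and then $M_b\sim\mathrm N\big(m_p(\widehat X^{(b)}),\sigma_p^2(\widehat X^{(b)})\big)$.
3. Report the interval $[M_{(p)},M_{(q)}]$ between two order statistics.

For $B\ge2$, define

$$\mathrm{Err}=\max_{1\le p<q\le B}\Big|\Pr\{M_{(p)}\le M(x_c)\le M_{(q)}\}-\frac{q-p}{B+1}\Big|.$$

The interval $\mathrm{CI}_+$ uses $p=\lceil B\alpha/2\rceil$ and $q=\lceil B(1-\alpha/2)\rceil$. Its coverage is within $\mathrm{Err}+2/(B+1)$ of $1-\alpha$. The second term is only rounding, and it is absent, for example, when $\alpha=0.05$ and $B=39$.

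**Theorem 1.** *Suppose Assumptions 1–4 hold.*

*(a) There is a sequence $\varepsilon_m\to0$ such that*

$$\mathrm{Err}\le\varepsilon_m+2\lambda. \tag{3}$$

*(b) If also $\mathrm E|Z_\ell|^{6h_\ell}<\infty$ for every $\ell$, then*

$$\mathrm{Err}\le C\,\frac{\log(B\wedge m)}{\sqrt m}+2\lambda. \tag{4}$$

*Both $\varepsilon_m$ and $C$ depend only on the input distributions and $\kappa$.*

Thus the budget, the design, $B$, $\tau^2$ and $r$ may all vary with $m$ in any way. Either source of error may dominate, and the sample sizes $m_\ell$ need not be comparable.

The proof has two steps. First, by stationarity, the surface viewed from $X$ is independent of the data. The target is its value at the offset $x_c-X$, and the procedure samples it at the offsets $\widehat X-X$. Second, these two offset distributions give nearly the same mass to every sublevel set of the surface. Stationarity lets us average over translations of those sets, and Plancherel's identity then reduces the comparison to characteristic functions.

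The next result controls $\lambda$ for the design used in practice.

**Theorem 2.** *Suppose Assumption 1 holds and each input either has a density or is integer-valued. For the ellipsoid design, $\lambda\to0$ as $m\to\infty$, uniformly in $k$ and $N$. If $\mathrm E|Z_\ell|^{3h_\ell}<\infty$ for every $\ell$, then for each $J$,*

$$\lambda\le C_J/\sqrt m+2\Pr\{\text{more than }J\text{ pilot resamples are used}\}, \tag{5}$$

*where $C_J$ depends only on $J$ and the input distributions.*

For continuous inputs, $\mathrm{CI}_+$ with its recommended design is therefore consistent uniformly over budgets and correlation functions. Under the moment condition of Theorem 1(b), it has the rate in (4) if the pilot size is capped.

### 5.2 Discrete Inputs and Arbitrary Designs

Integer-valued inputs violate Assumption 4. We can either restrict the correlation function or modify the procedure slightly.

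The restriction is that, for some $c_0,H,u_0>0$,

$$\gamma(tx)\le c_0t^{2H}\gamma(x)\qquad(0<t\le1,\ |x|\le u_0). \tag{6}$$

Every Gaussian, power exponential and Matérn correlation function satisfies (6).

The modification adds a little noise, a familiar remedy for lattice effects (see Lahiri 1993). Let $\chi_0,\chi_1,\dots$ be independent centered normal vectors whose covariance is block diagonal with blocks $m^{-4/5}m_\ell^{-1}I$. The *perturbed procedure* replaces $X$ by $X+\chi_0$, also in the definitions of $\mathcal A$ and $\lambda$. It replaces $\widehat X^{(b)}$ by $\widehat X^{(b)}+\chi_0+\chi_b$. The added noise is smaller than the input error by a factor of order $m^{-2/5}$.

**Theorem 3.** *Suppose Assumptions 1–3 hold.*

*(a) Under (6), the original procedure satisfies (3), with $\varepsilon_m$ depending also on $c_0,H,u_0$.*

*(b) If $\mathrm E|Z_\ell|^{6h_\ell}<\infty$ for every $\ell$, the perturbed procedure satisfies (4) with no restriction on $r$. If the pilot resamples are perturbed in the same way, (5) holds with $C_J=CJ$.*

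Theorems 2 and 3(a) cover the combination of inputs, correlation function and design used for the queueing network. When the budget is small, no condition on the design is needed.

**Theorem 4.** *Suppose Assumption 2 holds, and put $I_{\mathcal D}=\sum_i s_i^{-2}$. For every design,*

$$\mathrm{Err}\le6\Big(\mathrm E\Big[1\wedge\sqrt{I_{\mathcal D}\,\gamma(\widehat X-x_c)}\Big]\Big)^{1/2}.$$

For a fixed design the bound tends to zero whenever $\widehat X\to x_c$ in probability. This gives (1), with $m$ and $B$ allowed to grow together at any rates. Under Assumption 1, with a Gaussian correlation function and $\sigma_\epsilon$ bounded below, it covers every design with $N=o(m)$.

### 5.3 Unknown Metamodel Parameters and Sequential Designs

Theorem 1 extends beyond the Gaussian model. Let $\Theta$ be a strictly stationary vector-valued random field with continuous paths, whose first coordinate is $M$. Given $\Theta$, each new replication at $x$ is drawn from a distribution determined by $\Theta(x)$.

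Let $\mathcal A$ now denote a random seed, such as a set of pilot deviations $\widehat X-X$. We require $(\mathbf Z,\mathcal A)$ to be independent of $\Theta$ and of the simulation's random numbers, and define $\lambda$ as before. The offsets $x_i-X$ and a finite stopping time are chosen sequentially from $\mathcal A$ and the earlier offsets and outputs.

In Step 2, draw $M_b$ from the conditional distribution of $M(x)$ given $\mathbf Z$, $\mathcal A$ and the outputs, at $x=\widehat X^{(b)}$.

**Theorem 5.** *Suppose Assumptions 1 and 4 hold and these conditional distributions are continuous. Then both parts of Theorem 1 hold, with constants depending only on the input distributions.*

Mixtures of stationary fields are stationary. The theorem therefore allows proper priors on $\tau^2$ and $r$, an unknown variance surface, and nonnormal output.

## 6. Analytical Study

Three examples show that the rate is optimal and that neither Assumption 4 nor the term $2\lambda$ can be deleted. In each, $d=1$ and $\sigma_\epsilon\equiv1$.

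**Proposition 6.**

*(a) Let $Z$ be exponential and fix $B\ge2$. There are correlation functions and designs, depending on $m$ and with $\lambda=0$, for which $\liminf_m\sqrt m\,\mathrm{Err}>0$.*

*(b) Let $Z$ be Bernoulli$(1/2)$. There is one GP satisfying the assumptions of XNB, and there are designs with $\lambda=0$ and $N=m$, for which the coverage of $\mathrm{CI}_+$ tends to zero along a subsequence of $m$, uniformly in $B$.*

*(c) Let $Z\sim\mathrm N(x_c,1)$, $\tau^2=1$ and $r(x)=e^{-x^2}$. There is a nonrandom design with $N=m$ for which the limit in (1) exceeds $1-\alpha$.*

By part (a) and Theorem 1, the worst-case error for fixed $B$ has exact order $m^{-1/2}$. Part (c) also shows that the range $N=o(m)$ after Theorem 4 cannot be extended to $N=O(m)$.

## 7. Conclusions

When the design follows the estimated moments, metamodel-assisted bootstrapping accounts correctly for input and simulation error in any proportion. For continuous inputs this holds uniformly over stationary priors, at the optimal rate for fixed $B$.

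The guarantee averages over the surface and is not a statement about each fixed response function. Plug-in maximum likelihood estimates of $\tau^2$ and $r$ are not covered. Appendix A.6 extends consistency, but not the rate, to sample variances and to standardized moments. We have not evaluated the constants, and we do not know whether the logarithm in (4) is needed when $B$ grows.

## Appendix

Let $G$ be the standard normal law on $\mathbb R^d$, $\Phi$ the standard normal cdf, and $\phi_\Sigma$ the $\mathrm N(0,\Sigma)$ density. The symbols $\zeta,\zeta'$ denote independent standard normal vectors. Constants $C,c>0$ may change from line to line. We use the following known results.

- **Bootstrap central limit theorem** (Bickel and Freedman 1981). For i.i.d. vectors with covariance $I$, the conditional law of $\sqrt n$ times the difference between the resample mean and the sample mean converges weakly to $\mathrm N(0,I)$, almost surely.

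- **Berry–Esseen tail bound.** A mean $\bar v$ of $n$ centered i.i.d. variables with finite third moment satisfies $\Pr\{\sqrt n|\bar v|>y\}\le Ce^{-cy^2}+C/\sqrt n$.

- **Local limit theorem** (Bhattacharya and Ranga Rao 1976, Sections 19 and 22). Let $v_j\in\mathbb R^h$ be i.i.d. and centered, with covariance $I$. Suppose either that some partial sum has a density, in which case put $\mathbb G=\mathbb R^h$, or that the differences of support points generate a lattice $\mathbb G$. Equip cosets of $\mathbb G$ with Lebesgue measure in the first case, and with counting measure times the covolume in the second. Then the law of $v_1+\dots+v_n$ is within $o(1)$, in total variation, of the measure with density $\phi_{nI}$ on the coset that carries it. With third moments the error is $O(n^{-1/2})$.

- **Normal comparisons.** We have $d_{TV}(\mathrm N(0,\Sigma),G)\le C\|\Sigma-I\|$, and

$$\sup_t\Big|\Phi\Big(\frac{t-a}{s}\Big)-\Phi\Big(\frac{t-a'}{s'}\Big)\Big|\le\frac{|a-a'|}{s}+\Big|\log\frac s{s'}\Big|. \tag{7}$$

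Let $A$ be block diagonal with blocks $(\Lambda_\ell/m_\ell)^{1/2}$. Put

$$\xi=A^{-1}(X-x_c),\qquad Q_0=\mathcal L(-\xi),\qquad Q^*=\mathcal L\big(A^{-1}(\widehat X-X)\mid\mathbf Z\big).$$

Both measures are products over the inputs. When treating one input we write $n=m_\ell$, and let $v_1,\dots,v_n$ be its observations of $\Lambda_\ell^{-1/2}(V_\ell-\mathrm EV_\ell)$.

For a probability measure $Q$, a function $W$ and $\delta\in(0,1]$, define

$$Q_\delta=Q*\mathrm N(0,\delta^2I),\qquad\Delta_\delta(Q)=d_{TV}(Q_\delta,G),\qquad d_W(Q)=\sup_t|(Q-G)\{u:W(u)\le t\}|.$$

The Fourier transform of $Q$ is written $\mathcal FQ$. Call a random variable $D\ge0$ *small* if

$$\Pr\{D>y/\sqrt m\}\le Ce^{-cy}+C/\sqrt m\quad\text{for all }y\ge0,$$

with constants depending only on the inputs and $\kappa$. It suffices to check $y\ge1$, and a finite sum of small variables is small.

### A.1 Uniform Coverage

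Theorem 1 rests on six lemmas. The first is the main step. Its dyadic decomposition is that of the Rademacher–Menshov inequality.

**Lemma 1.** *Let $W$ be a strictly stationary field on $\mathbb R^d$ with continuous paths, and let $Q$ be a random probability measure independent of $W$. Suppose $\mathrm E|\mathcal F(Q-Q_\delta)(\omega)|^2\le\rho^2$ for all $\omega$, where $0<\rho\le1/2$. Then $\Xi=(d_W(Q)-3\Delta_\delta(Q))_+$ satisfies*

$$(\mathrm E\,\Xi^2)^{1/2}\le C_d\,\rho\log^{1+d/4}(1/\rho),$$

*where $C_d$ depends only on $d$.*

**Proof.** By stationarity and independence, $\mathrm E\,\Xi^2$ is unchanged if $W$ is replaced by $W(y+\cdot)$, with $y$ independent and uniform on $[0,1]^d$. It therefore suffices to fix a path $w$ and prove the bound for $w(y+\cdot)$, averaging over $y$ and $Q$. Put

$$R=\sqrt{2\log(1/\rho)},\qquad\mathcal C=[-R-1,R+1]^d,\qquad l_0=\lceil\log_2(|\mathcal C|/\rho)\rceil,$$

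where $|\cdot|$ applied to a set is its volume. Write $\Delta=\Delta_\delta(Q)$ and $\nu=Q-Q_\delta$.

If $y+u\notin\mathcal C$, then $|u|_\infty>R$. Symmetric noise moves a given coordinate outward with probability $1/2$, so

$$Q\{|u|_\infty>R\}\le2Q_\delta\{|u|_\infty>R\}\le2\Delta+2d\rho.$$

The same bound holds for $G$. Restricting the sublevel sets of $w$ to $\mathcal C$ thus changes $d_{w(y+\cdot)}(Q)$ by at most $2\Delta+2d\rho$.

The subsets of $\mathcal C$ of the form $\{w<t\}\cup\{w=t,\ u_1\le z\}$ are totally ordered by inclusion. They include all sublevel sets and attain every volume in $[0,|\mathcal C|]$. Choose among them $\emptyset=E_0\subset\dots\subset E_{2^{l_0}}=\mathcal C$ with equally spaced volumes.

Each sublevel set lies between two consecutive $E_i$. Every translate of their difference has $G$-mass at most $\rho$. Hence

$$\Xi\le\max_i|\nu(E_i-y)|+(2d+1)\rho.$$

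For $0\le l\le l_0$, let $\mathcal P_l$ be the partition of $\mathcal C$ into the $2^l$ sets $E_{j2^{l_0-l}}\setminus E_{(j-1)2^{l_0-l}}$. Each $E_i$ is a disjoint union of at most one set from each partition. Therefore

$$\max_i|\nu(E_i-y)|\le\sum_{l=0}^{l_0}\Big(\sum_{E\in\mathcal P_l}\nu(E-y)^2\Big)^{1/2}.$$

The function $y\mapsto\nu(E-y)$ is a convolution. Plancherel's identity gives

$$\mathrm E\int_{\mathbb R^d}\nu(E-y)^2\,dy=(2\pi)^{-d}\int\mathrm E|\mathcal F\nu(\omega)|^2\,|\mathcal F1_E(\omega)|^2\,d\omega\le\rho^2|E|.$$

By Minkowski's inequality, the maximum has $L^2$ norm at most $(l_0+1)\rho|\mathcal C|^{1/2}$. This gives the stated bound. ∎

**Lemma 2.** *Under Assumptions 1 and 4, for $Q=Q_0$ and $Q=Q^*$,*

$$\sup_\omega\mathrm E|\mathcal F(Q-Q_\delta)(\omega)|^2\le C\delta^4+e^{-cm}.$$

**Proof.** Consider one input, and let $\varphi$ be the characteristic function of $v_1$. If $|\varphi(t)|=1$ for some $t\ne0$, the same holds at all integer multiples of $t$, contrary to Assumption 4. Together with the expansion at zero, this gives $1-|\varphi(t)|^2\ge c(|t|^2\wedge1)$.

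The empirical characteristic function satisfies $|\varphi_n(t)|^2=1-\frac{n-1}{n}T_n$. Here $T_n$ is the average of $g_{jj'}=1-\cos t^\top(v_j-v_{j'})$ over $j\neq j'$.

Put $n'=\lfloor n/2\rfloor$. As in Hoeffding (1963), $n'T_n$ is an average, over permutations, of sums of $n'$ independent copies of $g_{12}$. Jensen's inequality and the bound $e^{-z}\le1-z/3$ on $[0,2]$ give

$$\mathrm E|\varphi_n(t)|^{2n}\le\mathrm Ee^{-n'T_n}\le(\mathrm Ee^{-g_{12}})^{n'}\le\exp\{-n'(1-|\varphi(t)|^2)/3\}.$$

The last expression also bounds $|\varphi(t)|^{2n}$. Take $t=\omega_\ell/\sqrt n$, where $\omega_\ell$ is the block of $\omega$ for this input, and multiply over the inputs. We obtain $\mathrm E|\mathcal FQ(\omega)|^2\le e^{-c(|\omega|^2\wedge m)}$. Finally, $|\mathcal F(Q-Q_\delta)|\le|\mathcal FQ|\,(1\wedge\delta^2|\omega|^2)$. ∎

**Lemma 3.** *Suppose Assumption 1 holds.*

*(a) For fixed $\delta$ and $Q\in\{Q_0,Q^*\}$, $\limsup_{m}\mathrm E\Delta_\delta(Q)\le C\delta^2$.*

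*(b) Suppose the inputs have $6h_\ell$ moments, and let $\delta=m^{-2/5}$. Then $\Delta_\delta(Q_0)\le C/\sqrt m$ and $\Delta_\delta(Q^*)$ is small. This remains true if the smoothing covariance has blocks $\delta^2\Lambda_\ell^{-1}$.*

**Proof.** (a) The ordinary and bootstrap central limit theorems give $Q\Rightarrow G$, in probability in the case of $Q^*$. Weak convergence implies pointwise convergence of the smoothed densities. Scheffé's lemma then gives $d_{TV}(Q_\delta,G_\delta)\to0$ in probability. Also $d_{TV}(G_\delta,G)\le C\delta^2$.

(b) We use the composition method of Bergström (1945). Products of measures denote convolutions, and $\|\cdot\|$ is the total variation norm.

Let $P$ be a centered law with covariance at least $I/2$ and third absolute moment at most a fixed constant. Let $\bar P$ be the normal law with the same first two moments. Let $\mathsf N_\sigma=\mathrm N(0,\sigma^2\Sigma_0)$ for a fixed positive definite $\Sigma_0$. We claim that for each integer $l\ge0$,

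$$e_n(\sigma):=\|(P^n-\bar P^n)\mathsf N_\sigma\|\le C_l\{(n+1)^{-1/2}+\sigma^{-l}\}\qquad(n\ge0,\ \sigma>0). \tag{8}$$

This is trivial if $l=0$, $n=0$ or $\sigma\le1$. Otherwise put $\sigma'=\sigma/\sqrt2$. A third-order Taylor expansion of the normal density gives

$$\|(P-\bar P)\bar P^j\mathsf N_{\sigma'}\|\le C(j+\sigma^2)^{-3/2}.$$

Convolve the identity

$$P^n-\bar P^n=n(P-\bar P)\bar P^{n-1}+\sum_{j=0}^{n-1}(P^{n-1-j}-\bar P^{n-1-j})(P-\bar P)\bar P^j$$

with $\mathsf N_\sigma=\mathsf N_{\sigma'}\mathsf N_{\sigma'}$ to obtain

$$e_n(\sigma)\le Cn^{-1/2}+C\sum_{j=0}^{n-1}e_{n-1-j}(\sigma')(j+\sigma^2)^{-3/2}.$$

Now $\sum_{j<n}(n-j)^{-1/2}(j+1)^{-3/2}\le Cn^{-1/2}$ and $\sum_j(j+\sigma^2)^{-3/2}\le C/\sigma$. So (8) for $l$ implies (8) for $l+1$, which proves the claim.

Take $l=5$ and $\sigma=\delta\sqrt n\ge n^{1/10}$. Then $e_n(\sigma)\le C/\sqrt n$. With $P=\mathcal L(-v_1)$, rescaling and summing over the inputs gives $\Delta_\delta(Q_0)\le C/\sqrt m+C\delta^2\le C'/\sqrt m$.

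For $Q^*$, let $P$ be the centered empirical law of the $v_j$, with covariance $\widehat\Sigma_\ell$. By Chebyshev's inequality, outside an event of probability $C/m$, every input has $\|\widehat\Sigma_\ell-I\|\le1/2$ and $n^{-1}\sum|v_j|^3\le\mathrm E|v_1|^3+1$. In that case (8) applies, and

$$\Delta_\delta(Q^*)\le C/\sqrt m+C\sum_\ell\|\widehat\Sigma_\ell-I\|.$$

Finally, $\widehat\Sigma_\ell-I=n^{-1}\sum(v_jv_j^\top-I)-\bar v\bar v^\top$. The norm of the first term is small by the Berry–Esseen bound. That of the second is small by Markov's inequality. ∎

The next lemma removes the design from the problem.

**Lemma 4.** *Let $W$ be a field with continuous paths, $\mathcal O$ a random element and $Y_0$ a random variable. Suppose $(W,\mathcal O,Y_0)$ is conditionally independent of $\mathbf Z$ given $\mathcal A$. Suppose also that $F(t\mid u)=\Pr\{W(u)-Y_0\le t\mid\mathcal A,\mathcal O\}$ is continuous in $t$. Put*

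$$K_Q(t)=\int F(t\mid u)\,Q(du),\qquad T=W(-\xi)-Y_0.$$

*Then*

$$\|K_{Q^*}-K_G\|_\infty\le D_1:=\mathrm E[d_W(Q^*)\mid\mathbf Z,\mathcal A,\mathcal O], \tag{9}$$

$$\sup_{0\le z\le1}|\Pr\{K_G(T)\le z\}-z|\le\lambda+\mathrm Ed_W(Q_0). \tag{10}$$

**Proof.** Adding $\mathbf Z$ to the conditioning does not change $F$. Hence

$$K_{Q^*}(t)-K_G(t)=\mathrm E\big[(Q^*-G)\{u:W(u)\le t+Y_0\}\mid\mathbf Z,\mathcal A,\mathcal O\big].$$

Taking the supremum over rational $t$ gives (9). The same argument gives $\mathrm E\|K_{Q_0}-K_G\|_\infty\le\mathrm Ed_W(Q_0)$.

The conditional law of $(W,\mathcal O,Y_0)$ given $(\xi,\mathcal A)$ depends only on $\mathcal A$. Replacing $\xi$ by an independent copy therefore changes the law of $K_G(T)$ by at most $\lambda$. After this replacement, $T$ has conditional cdf $K_{Q_0}$ given $(\mathcal A,\mathcal O)$.

For $0<z<1$, let $t_z=\max\{t:K_G(t)\le z\}$. The conditional probability of $\{K_G(T)\le z\}$ is then $K_{Q_0}(t_z)$, while $K_G(t_z)=z$. This proves (10), the case $z=0$ following by monotonicity. ∎

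The noise variance is not translation invariant. We handle this by a perturbation bound that does not depend on $k$; Cleveland (1971) gives bounds of a similar kind. The lemma allows working standard deviations $\hat s_i$ in place of the $s_i$, which is needed only in Section A.6.

**Lemma 5.** *Fix a design. Let $\bar Y_i=M(x_i)+s_ie_i$ and $\bar Y_i^0=M(x_i)+s_i^0e_i$, where the $e_i$ are i.i.d. standard normal and independent of $M$. Compute $(m_p,\sigma_p)$ from $\bar Y$ using $\hat s_i$ in (2), and $(m_p^0,\sigma_p^0)$ from $\bar Y^0$ using $s_i^0$. Suppose all ratios $s_i/s_i^0$ and $\hat s_i/s_i^0$ lie in $[e^{-\eta},e^\eta]$, where $\eta\le1$. Then at every $x$, $|\log(\sigma_p/\sigma_p^0)|\le\eta$, and $m_p-m_p^0$ is centered normal with standard deviation at most $8\eta\sigma_p$.*

**Proof.** The two objectives in (2) are within a factor $e^{2\eta}$ of each other. This gives the first claim.

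Let $w,w^0$ be the minimizers and $\tilde w=w-w^0$, so that $\sum\tilde w_i=0$. Subtracting the two first-order conditions in the direction $\tilde w$ gives

$$\operatorname{Var}(\tilde w^\top\bar Y^0)=\sum_i\tilde w_iw_i\big((s_i^0)^2-\hat s_i^2\big)\le2\sinh(\eta)\sum_i|\tilde w_i|s_i^0\,|w_i|\hat s_i.$$

By the Cauchy–Schwarz inequality, the last sum is at most $\operatorname{sd}(\tilde w^\top\bar Y^0)\,\sigma_p$. Thus $\operatorname{sd}(\tilde w^\top\bar Y^0)\le2\sinh(\eta)\sigma_p$. Now

$$m_p-m_p^0=\tilde w^\top\bar Y^0+\sum_iw_i(s_i-s_i^0)e_i,$$

and the last sum has standard deviation at most $e^\eta(e^\eta-1)\sigma_p$. The two bounds total at most $8\eta\sigma_p$. ∎

The last lemma uses the binomial representation of finite-$B$ coverage (see Hall 1986). Given the data, the design, $M$ and the outputs, the $M_b$ are i.i.d. with a continuous cdf. Let $U$ be the value of that cdf at $M(x_c)$.

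**Lemma 6.** *Suppose $U^0\in[0,1]$, $|U-U^0|\le D$, and $\sup_{0\le z\le1}|\Pr\{U^0\le z\}-z|\le\rho_0$. Then for every $s\ge0$,*

$$\mathrm{Err}\le2\big(\rho_0+s+\mathrm E[1\wedge B(D-s)_+]\big).$$

*In particular, $\mathrm{Err}\le2\rho_0+4\sqrt{\mathrm ED}$.*

**Proof.** Let $U'$ be the $p$th smallest of $B$ independent uniform variables, independent of everything else. It has mean $p/(B+1)$ and density at most $B$. Therefore

$$\Pr\{M_{(p)}\le M(x_c)\}=\Pr\{U'\le U\}\le\Pr\{U^0\ge U'-s\}+\mathrm E[1\wedge B(D-s)_+].$$

The first term on the right is at most $1-p/(B+1)+s+\rho_0$. The lower bound is symmetric. Ties have probability zero, so subtracting the corresponding probability for $q$ proves the first claim. For the second, bound the expectation by $\mathrm ED/s$ and optimize over $s$. ∎

**Proof of Theorem 1.** Put $W(u)=M(X+Au)$, so that $M(x_c)=W(-\xi)$. Given $(\mathbf Z,\mathcal A)$, this field has the law of $M(A\,\cdot)$. It is therefore stationary and independent of $(\mathbf Z,\mathcal A)$.

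Write $\bar Y_i=M(x_i)+s_ie_i$. Define $s_i^0=\sigma_\epsilon(x_i-X+x_c)/\sqrt{n_i}$, which is a function of $\mathcal A$, and define $\bar Y^0$ as in Lemma 5. Then $\bar Y^0$ is a function of $\mathcal A$, $W$ and the $e_i$. Lemma 4 applies with $Y_0=\bar Y_1^0$ and $\mathcal O=(\bar Y_i^0-\bar Y_1^0)_{i\le k}$. By Section 4.2,

$$F(t\mid u)=\Phi\left(\frac{t+Y_0-m_p^0(X+Au)}{\sigma_p^0(X+Au)}\right).$$

The variable $U$ is obtained from $K_{Q^*}(T)$ by replacing $(m_p^0,\sigma_p^0)$ with $(m_p,\sigma_p)$. Apply Lemma 5 conditionally on $(\mathbf Z,\mathcal A)$, with $\hat s_i=s_i$ and $\eta=\kappa|X-x_c|$. Together with (7), it gives

$$|U-K_{Q^*}(T)|\le D_2:=\eta(1+8\bar g),\qquad\bar g=\int|g(u)|\,Q^*(du),$$

where each $g(u)$ is conditionally centered normal with variance at most one. If $\eta>1$, the bound holds trivially with $g=0$. Jensen's inequality gives $\mathrm Ee^{\bar g^2/4}\le\sqrt2$.

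We can now use Lemma 6 with

$$U^0=K_G(T),\qquad D=1\wedge(D_1+D_2),\qquad\rho_0=\lambda+\mathrm Ed_W(Q_0). \tag{11}$$

Assumption 4 has not been used so far.

(a) For fixed small $\delta$, Lemmas 1, 2 and 3(a) give

$$\limsup_m\,\sup_W\mathrm Ed_W(Q)\le C\delta^2\log^{1+d/4}(1/\delta),\qquad Q\in\{Q_0,Q^*\}.$$

The supremum is over continuous stationary fields independent of the data. Letting $\delta\to0$ shows that the left side is zero. Also $\eta\to0$ in probability. Thus $\mathrm ED$ and $\rho_0-\lambda$ tend to zero uniformly, and Lemma 6 gives (3).

(b) Take $\delta=m^{-2/5}$. We may assume $m$ is large. By Lemma 2, Lemma 1 applies with $\rho=Cm^{-4/5}$, so $\mathrm E\,\Xi^2\le Cm^{-3/2}$. Lemma 3(b) then gives $\rho_0\le\lambda+C/\sqrt m$. Moreover,

$$D_1\le3\Delta_\delta(Q^*)+\mathrm E[\Xi\mid\mathbf Z,\mathcal A,\mathcal O].$$

The last term exceeds $m^{-1/2}$ with probability at most $C/\sqrt m$, by Chebyshev's inequality. So $D_1$ is small. So is $D_2$, because

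$$\Pr\{D_2>y/\sqrt m\}\le\Pr\{\sqrt m\,\eta>\sqrt y\}+\Pr\{1+8\bar g>\sqrt y\}\le Ce^{-cy}+C/\sqrt m.$$

Consequently

$$\mathrm E[1\wedge B(D-s)_+]=B\int_s^{s+1/B}\Pr\{D>t\}\,dt\le\frac C{\sqrt m}+C\Big(1\wedge\frac B{\sqrt m}\Big)e^{-c\sqrt m\,s}.$$

For $s=\log(B\wedge m)/(c\sqrt m)$, the right side is at most $C/\sqrt m$. Lemma 6 gives (4). ∎

### A.2 Experiment Design

Consider one input and $J$ resamples. Let $N_{bj}$ be the number of times observation $j$ appears in resample $b$. Put

$$a_j=(-1,N_{1j}-1,\dots,N_{Jj}-1)^\top,\qquad S=\sum_ja_j\otimes v_j,\qquad\Gamma=\frac1n\sum_ja_ja_j^\top.$$

Then $S/\sqrt n$ lists this input's blocks of $-\xi$ and of the $J$ standardized bootstrap deviations.

The $a_j$ have bounded moments of every order. They converge in law to a vector $a_\infty$ in which the counts are independent Poisson$(1)$ variables. Also

$$\mathrm E\Gamma=I+O(1/n),\qquad\mathrm E\|\Gamma-I\|^2=O(1/n). \tag{12}$$

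To verify (12), note that $\Gamma_{00}=1$ and $\Gamma_{0b}=0$. For $b,b'\ge1$, $n(\Gamma_{bb'}+1)$ counts the ordered pairs of draws, one from resample $b$ and one from $b'$, that select the same observation. The match indicators of different unordered pairs of distinct draws are pairwise independent, with mean $1/n$.

**Proof of Theorem 2.** The ellipsoid construction commutes with translations. Hence $\mathcal A$ is a function of the pilot deviations $\widehat X-X$ and of independent random numbers. Replacing $\mathcal A$ by a fixed value when more than $J$ resamples are used shows that

$$\lambda\le\lambda_J+2\Pr\{\text{more than }J\text{ are used}\}. \tag{13}$$

Here $\lambda_J$ is defined like $\lambda$, with the first $J$ deviations in place of $\mathcal A$.

*The pilot size is tight, uniformly in the data.* Ellipsoids form a Vapnik–Chervonenkis class, so their empirical masses converge uniformly at a distribution-free rate. Given $\varepsilon>0$, there is thus a $J_0$ with the following property. With probability at least $1-\varepsilon$, every ellipsoid fitted to $J_0$ or more pilot points has bootstrap mass at least $q_0/2$. Each such ellipsoid is accepted with conditional probability at least $(q_0/2)^{B_1}$. Tightness follows.

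*For fixed $J$, $\lambda_J=o(1)$, and $\lambda_J=O(m^{-1/2})$ under $3h_\ell$ moments.* By independence it suffices to treat one input. The local limit theorem applies to its $v_j$. Since $\sum_ja_j=(-n,0,\dots,0)^\top$, the vector $S$ lies in a nonrandom coset $\mathbb H$ of $\mathbb G^{J+1}$. Below, $\varepsilon_n'$ denotes a quantity that is $o(1)$, and is $O(n^{-1/2})$ if $\mathrm E|v_1|^3<\infty$.

Consider the vector $(-1,0,\dots,0)$ and the $J$ vectors obtained from it by changing one zero to a one. They form a basis of $\mathbb Z^{J+1}$. The number of $a_j$ equal to each of them has mean of order $n$, and has variance $O(n)$ by the Efron–Stein inequality. Outside an event of probability $O(1/n)$, each therefore occurs at least $\lfloor cn\rfloor$ times and $\|\Gamma-I\|\le1/2$. Condition on such $a_j$.

Write $S=S'+S''$, where $S'$ uses exactly $\lfloor cn\rfloor$ indices of each of these $J+1$ types. Then $S'$ is the image of $J+1$ independent sums under a measure-preserving automorphism of $\mathbb G^{J+1}$. By the local limit theorem, its law is within $\varepsilon_n'$ of the measure with density $\phi_{\Sigma'}$ on its coset. Here $\Sigma'=\operatorname{Cov}(S')$ has eigenvalues of order $n$. Since $S''$ is independent of $S'$, the law of $S$ is within $\varepsilon_n'$ of the measure with density $\mathrm E\phi_{\Sigma'}(y-S'')$ on $\mathbb H$.

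Next replace the $v_j$ in $S''$ by standard normal vectors, one at a time. In both the continuous and the lattice case,

$$\sup_z\int_{\mathbb H}\|\nabla^l\phi_{\Sigma'}(y-z)\|\,dy\le Cn^{-l/2}\qquad(l=2,3).$$

By Taylor's formula, the total change in $L^1(\mathbb H)$ is at most

$$\frac Cn\sum_j|a_j|^3\Big(\mathrm E\big[|v_1|^2(1\wedge|v_1|/\sqrt n)\big]+n^{-1/2}\Big).$$

The resulting density is $\phi_{n\Gamma\otimes I}$. It is within $C\|\Gamma-I\|$ of $\phi_{nI}$ in $L^1(\mathbb H)$.

Average over the $a_j$ and use (12). The law of $S$ is within $\varepsilon_n'$ of the measure with density $\phi_{nI}$ on $\mathbb H$. This is a product measure over the $J+1$ blocks, of total mass $1+O(\varepsilon_n')$. Hence the joint law of the first block and the remaining blocks is within $C\varepsilon_n'$ of the product of its two marginals. Together with (13) and tightness, this proves the theorem. ∎

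### A.3 Discrete Inputs

**Proof of Theorem 3.** (a) By (11), it suffices to show that $\mathrm Ed_W(Q)\to0$ uniformly, for $Q\in\{Q_0,Q^*\}$. Put $\bar\gamma=\mathrm E\gamma(\sqrt2A\zeta)$. If $\bar\gamma=0$, then $W$ is constant and $d_W=0$. Otherwise let $y=s\sqrt{\bar\gamma}$, where $0<s<1$.

Couple $u\sim Q$ with $u+\delta\zeta\sim Q_\delta$. Also note that, for every $t$,

$$G\{t<W\le t+y\}^2\le\Pr\{|W(\zeta)-W(\zeta')|\le y\mid W\}.$$

With stationarity, these two facts give

$$\mathrm Ed_W(Q)\le\mathrm E\Delta_\delta(Q)+\Pr\{|W(\delta\zeta)-W(0)|>y\}+\Pr\{|W(\sqrt2\zeta)-W(0)|\le y\}^{1/2}. \tag{14}$$

By (6), the second term is at most $c_0\delta^{2H}/s^2+\Pr\{|\sqrt2A\zeta|>u_0\}$.

For the third term, Bochner's theorem gives a probability measure $\Pi$ on $\mathbb R^d\setminus\{0\}$ such that

$$\frac{\gamma(\sqrt2A\zeta)}{\bar\gamma}=\int R_\omega\,\Pi(d\omega),\qquad R_\omega=\frac{1-\cos(\sqrt2\,\omega^\top\zeta)}{1-e^{-|\omega|^2}}.$$

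If $R_\omega\le z$, the standard normal variable $\omega^\top\zeta/|\omega|$ lies within $C\sqrt z(1\wedge|\omega|^{-1})$ of a grid with spacing $\sqrt2\pi/|\omega|$. The normal density sums to at most $C(1+|\omega|)$ over any translate of that grid. Hence $\Pr\{R_\omega\le z\}\le C\sqrt z$, uniformly in $\omega$.

If $\int R_\omega\,d\Pi\le s$, then $\Pi\{R_\omega\le2s\}\ge1/2$. By Markov's inequality this has probability at most $C\sqrt s$. Given $\zeta$, the increment $W(\sqrt2\zeta)-W(0)$ is centered normal with variance $\gamma(\sqrt2A\zeta)$. When that variance exceeds $s\bar\gamma$, the increment lies in $[-y,y]$ with probability at most $\sqrt s$.

The third term in (14) is therefore at most $Cs^{1/4}$. Use Lemma 3(a), and let $m\to\infty$, then $\delta\to0$, then $s\to0$.

(b) Count $\chi_0$ as part of the data. The argument leading to (11) is unchanged, with $Q_0$ and $Q^*$ replaced by their smoothed versions from the last sentence of Lemma 3(b). The tail bound for $\eta$ still holds. Since $d_W(Q)\le d_{TV}(Q,G)$, Lemma 3(b) shows directly that $D_1$ is small and that $\rho_0\le\lambda+C/\sqrt m$. The rest of the proof of Theorem 1(b) applies.

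Given the data and $\chi_0$, the standardized pilot deviations are i.i.d. Their law has expected distance at most $C/\sqrt m$ from $G$, as follows by integrating the tail bound over $[0,1]$. Thus $\lambda_J\le CJ/\sqrt m$ in (13). ∎

### A.4 Arbitrary Designs and General Metamodels

**Proof of Theorem 4.** Condition on $(\mathbf Z,\mathcal D)$. The variable

$$U^0=\Phi\big((M(x_c)-m_p(x_c))/\sigma_p(x_c)\big)$$

is exactly uniform. Since the kriging weights sum to one, the Cauchy–Schwarz inequality gives $\sigma_p^2(x)\ge1/I_{\mathcal D}$.

Let $R=M-m_p$. The contrast $m_p(x)-m_p(x_c)$ is independent of $R(x)-R(x_c)$, so their variances sum to $\gamma(x-x_c)$. It follows that both $\mathrm E|m_p(x)-m_p(x_c)|$ and $|\sigma_p(x)-\sigma_p(x_c)|$ are at most $\sqrt{\gamma(x-x_c)}$. By (7),

$$\mathrm E|U-U^0|\le2\,\mathrm E\Big[1\wedge\sqrt{I_{\mathcal D}\,\gamma(\widehat X-x_c)}\Big].$$

Apply Lemma 6 with $\rho_0=0$. ∎

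**Proof of Theorem 5.** By stationarity, $\Theta(X+A\,\cdot)$ is independent of $(\mathbf Z,\mathcal A)$. Let $W$ be its first coordinate, let $Y_0=0$, and let $\mathcal O$ be the record of offsets and outputs.

By induction over the replications, $\mathcal O$ is a function of $\mathcal A$, the recentered field and the simulation's random numbers. Lemma 4 therefore applies, and now $U=K_{Q^*}(T)$ exactly. Thus (11) holds with $D_2=0$. The remainder of the proof of Theorem 1 does not use normality of $W$. ∎

### A.5 The Three Examples

**Proof of Proposition 6.** Each design has one point $x_1$. Then $m_p\equiv\bar Y_1$ and $\sigma_p^2(x)=\gamma(x-x_1)+1/n_1$.

(a) By scaling, let $Z$ have mean one, so that $A=m^{-1/2}$ and $\mathrm Ev_1^3=2$. Put $r_0(t)=(\cos t+\cos2t)/2$ and $t_0=\arccos(-1/4)$. Then $r_0'(t_0)=0$ and $r_0'''(t_0)\ne0$. For a small fixed $\theta>0$, take

$$\tau^2=n_1=1,\qquad r(x)=r_0(\theta\sqrt m\,x),\qquad x_1=X-t_0/(\theta\sqrt m).$$

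Then $\sigma_p^2(X+Au)=g(\theta u)$, where $g(t)=3-2r_0(t_0+t)\in[1,5]$.

Use the ranks $p=1$ and $q=B$. For independent centered normal variables with variances $z_0,\dots,z_B$, let $\psi(z_0,\dots,z_B)$ be the probability that the first lies between the smallest and largest of the others. Put $f(u)=\psi(g(u_0),\dots,g(u_B))$. This function has bounded derivatives of all orders.

With $S$ as in Section A.2 and $J=B$, the coverage is $\mathrm Ef(\theta S/\sqrt m)$. By exchangeability, $\mathrm Ef(\theta\zeta)=(B-1)/(B+1)$. We claim that

$$\sqrt m\,\big\{\mathrm Ef(\theta S/\sqrt m)-\mathrm Ef(\theta\zeta)\big\}\to\frac{\theta^3}3\,\mathrm E\big[\big((a_\infty^\top\nabla)^3f\big)(\theta\zeta)\big]. \tag{15}$$

Condition on the $a_j$, and replace the $v_j$ by standard normal variables one at a time. Let $H_j$ be the normalized hybrid sum with term $j$ omitted. Step $j$ contributes

$$\tfrac13\theta^3m^{-3/2}\,\mathrm E\big[\big((a_j^\top\nabla)^3f\big)(\theta H_j)\big]+O(|a_j|^4/m^2).$$

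By a second replacement of the same kind, substituting $\zeta$ for $H_j$ changes the expectation by at most

$$C|a_j|^3\Big(m^{-1/2}|a_j|+m^{-3/2}\sum_{j'}|a_{j'}|^3+\|\Gamma-I\|\Big).$$

This has mean $O(m^{-1/2})$. After all the steps we reach $\mathrm Ef(\theta\Gamma^{1/2}\zeta)$. By the heat equation, this has bounded first and second derivatives in $\Gamma$. By (12), its average over the $a_j$ is $\mathrm Ef(\theta\zeta)+O(1/m)$. This proves (15).

It remains to show that the limit is nonzero for small $\theta$. Since $g'(0)=0$, all mixed third derivatives of $f$ vanish at zero, and $\partial_b^3f(0)=g'''(0)\,\partial_b\psi$. Here the derivatives of $\psi$ are evaluated at equal variances.

The coordinates of $a_\infty$ have third moments $-1,1,\dots,1$. Scale invariance gives $\sum_{b=0}^B\partial_b\psi=0$. As $\theta\to0$, the expectation in (15) therefore tends to $-2g'''(0)\,\partial_0\psi$. Finally,

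$$\psi(z,1,\dots,1)=1-\mathrm E\big[\Phi(\sqrt z\,\zeta)^B+\Phi(-\sqrt z\,\zeta)^B\big],$$

which has a strictly negative derivative in $z$. So $\partial_0\psi\neq0$.

(b) Put $\mathsf m_l=3^{4^l}$ for $l\ge1$. With independent standard normal coefficients, define

$$M(x)=\sum_l\mathsf m_l^{-1/4}\big(\zeta_l\cos2\pi\mathsf m_lx+\zeta_l'\sin2\pi\mathsf m_lx\big).$$

The series converges uniformly almost surely, and

$$\gamma(x)=2\sum_l\mathsf m_l^{-1/2}(1-\cos2\pi\mathsf m_lx).$$

Splitting the sum at $\mathsf m_l=1/|x|$ gives $\gamma(x)\le C|x|^{1/2}$. So the continuity condition of XNB holds.

Take $m=\mathsf m_l$, $x_1=X$ and $n_1=m$. Since $\widehat X-X\in\mathbb Z/m$, all terms of $\gamma(\widehat X-X)$ with index at least $l$ vanish. Hence

$$\mathrm E(M_b-\bar Y_1)^2\le C\,\mathsf m_{l-1}^{3/2}/m=Cm^{-5/8}.$$

On the other hand, $m$ is odd and $x_c=1/2$, so term $l$ alone gives $\gamma(x_c-X)\ge4m^{-1/2}$. With $t=m^{-9/32}$, it follows that

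$$\Pr\{|M_b-\bar Y_1|>t\}\le Cm^{-1/16},\qquad\Pr\{|M(x_c)-\bar Y_1|\le t\}\le m^{-1/32}.$$

If $\mathrm{CI}_+$ is not contained in $[\bar Y_1-t,\bar Y_1+t]$, at least $B\alpha/2$ of the $M_b$ lie outside that interval. By Markov's inequality, the coverage is at most $m^{-1/32}+C\alpha^{-1}m^{-1/16}$.

(c) Take $x_1=x_c$ and $n_1=m$. Then $\sqrt m(M(x_c)-\bar Y_1)$ is standard normal and independent of the data. Given its resample, $\sqrt m(M_b-\bar Y_1)$ is centered normal with variance $1+m\gamma(\widehat X^{(b)}-x_c)$.

Let $t(y)$ be the $1-\alpha/2$ quantile of $\zeta\sqrt{1+2(y+\zeta')^2}$. By the bootstrap central limit theorem, the conditional $1-\alpha/2$ quantile of $\sqrt m(M_b-\bar Y_1)$ differs from $t(\xi)$ by $o_P(1)$. Since $\xi$ is standard normal, the iterated limit of the coverage is $\mathrm E[2\Phi(t(\xi))-1]$. This exceeds $1-\alpha$, because $t(y)>\Phi^{-1}(1-\alpha/2)$ for every $y$. ∎

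### A.6 Sample Variances and Standardized Moments

Suppose $k$ and the $n_i$ are nonrandom with $\min_in_i/\log(2k)\to\infty$, and (2) is computed with estimates $\hat s_i$ based on sample variances. Under normal noise, these are independent of $M$ and the $e_i$ given the data and the design. Chi-square tail bounds and a union bound give $\max_i|\log(\hat s_i/s_i)|\to0$ in probability. Condition also on the $\hat s_i$, and add this maximum to $\eta$ in Lemma 5. The proofs of Theorems 1(a) and 3(a) then give $\mathrm{Err}\le o(1)+2\lambda$.

In their experiments, XNB use the mean and standard deviation of each continuous input as coordinates. More generally, suppose the raw moments of each input with a density are transformed by a map that is continuously differentiable near the true value, with nonsingular derivative there. Multiply the corresponding block of $A$ by that derivative. The delta method preserves Lemma 3(a), and hence Theorem 3(a). Theorem 4 is unaffected.

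For such an input, Section A.2 shows that $S/\sqrt n$ tends to a standard normal vector in total variation. In the new coordinates, this vector is transformed by maps that tend to the identity in $C^1$ on compact sets. A change of variables and Scheffé's lemma preserve the convergence. The conclusion $\lambda\to0$ of Theorem 2 therefore holds as well.
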